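\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\tp}{^\intercal}
\newcommand{\al}[1]{{\small\sf #1}}

\title{The Evaluation Complexity of Finding\\ Stationary Points of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed Lipschitz conditions have been introduced to extend the
$\calO(\epsilon^{-3/2})$ complexity of Newton-type methods to objectives such
as polynomials and exponentials. We determine what is achievable on these
objectives. Consider the polynomials of even degree $d\ge4$, in any number of
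variables, whose derivatives at the starting point and whose optimality gap are
bounded by one. Finding an $\epsilon$-stationary point takes
$\Theta(\epsilon^{-d/3})$ evaluations of the function and its first two
derivatives. It takes $\Theta(\epsilon^{-d/p})$ evaluations with derivatives up
to order $p$, for $3\le p<d$, and $\epsilon^{-2d/3}$ evaluations, up to a
logarithm, with gradients. For functions of exponential type the complexity is
$\exp(\Theta(1/\epsilon))$ at every order. The lower bounds hold for all
randomized algorithms. In particular, no smoothness condition can give
second-order methods a uniform $\calO(\epsilon^{-3/2})$ bound on polynomials of
degree six. The second-order bound is attained by an adaptive regularized Newton
method which knows neither the degree nor any smoothness constant.
\end{abstract}

\section{Introduction}

When the $p$-th derivative of a nonconvex function is globally Lipschitz
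continuous, a point whose gradient has norm at most $\epsilon$ can be found in
$\calO(\epsilon^{-(p+1)/p})$ evaluations \cite{NP06,BGMST17,CGT22}, and this is
optimal \cite{CDHS20}. For second-order methods, the hypothesis excludes every
polynomial of degree four or more. One may work on a level set instead, but that
set can be unbounded. Even when it is bounded, the resulting Lipschitz constant
is not controlled by the size of the polynomial's coefficients.

This difficulty motivates much of the work on generalized smoothness. Following
\cite{ZHSJ20,XLZDGY24}, Gratton, Jerad and Toint \cite{GJT25} assume that
\begin{equation}\label{L0L1}
\|\nabla^2f(y)-\nabla^2f(x)\|\le\big(L_0+L_1\|\nabla f(x)\|\big)\|y-x\|
\end{equation}
for $y$ within a fixed distance of $x$. With a bound on negative curvature, they
prove that their Newton method \al{AN2CLS} needs
$\calO(|\log\epsilon|\,\epsilon^{-3/2})$ evaluations. Fang, Marumo and Takeda
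\cite{FMT26} have since removed the logarithmic factor under a weaker pointwise
condition, and Jerad \cite{J26} has treated tensor methods; see also
\cite{SJD25}. Condition \eqref{L0L1} covers univariate polynomials and
exponentials. It fails in two variables, even for homogeneous polynomials and
contrary to a remark in \cite{GJT25}: the gradient of $x_1^2x_2^2$ vanishes on
the first axis, along which its Hessian is not Lipschitz continuous. One may
therefore ask whether a better condition, or a better algorithm, would give the
$\epsilon^{-3/2}$ bound for multivariate polynomials.

We show that the answer is negative, and we compute the true complexity for
every degree $d\geq 4$ and every order $p$ of available derivatives. The
derivatives are normalized at the starting point only. If $\Delta$ bounds the
optimality gap and $M=\Delta^{d-1}\epsilon^{-d}$, the optimal
dimension-independent number of evaluations is of order
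\[
\begin{array}{c|c|c}
p=1 & p=2 & 3\le p<d\\ \hline
\rule{0pt}{2.6ex}M^{2/3}\ \text{(up to a factor $\log M$)} & \quad M^{1/3}\quad & M^{1/p}
\end{array}
\]
and it is $\exp(\Theta(\Delta/\epsilon))$ when the degree is unrestricted
(Theorem~\ref{main}). Thus second-order methods need $\epsilon^{-2}$ evaluations
on sextics, and gradient methods need $\epsilon^{-8}{}^{/3}$ evaluations on
quartics. We are not aware of earlier matching bounds for this class.

The lower bounds are the main contribution, and their proof has three parts. We
first build polynomial chains, in the tradition of \cite{NY83,CDHS20,CDHS21},
whose approximate stationary points all involve the last variable. For $p=1$ the
links are slowed down in the spirit of Zhou's block chains \cite{Z26} (see
\cite{ZWZ26} for the randomized case). We then homogenize the chain, which moves
it to distance of order $\Delta/\epsilon$ from the starting point without
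creating other stationary points. Finally we hide it. The randomized bound of
\cite{CDHS20} uses functions that are locally constant in the undiscovered
variables, which is impossible for polynomials. We add a small Gaussian form
instead. The change of measure in this step is inspired by the lower bounds of
Simchowitz, El Alaoui and Recht for eigenvector computation \cite{SER18}. A
Gaussian comparison is also used for Hessian queries on convex functions in
\cite{SF26}.

Among other related work, polynomial hard instances are known for deterministic
convex minimization \cite{ASS19}. The growth of the Hessian over a distance
$\Delta/\epsilon$ governs the trade-off between gradient and Hessian evaluations
when the Hessian is globally Lipschitz continuous \cite{ABSZ25,WZZ26}. Ahmadi
and Hall \cite{AH26} prove NP-hardness results for approximate critical points
of explicitly given polynomials. Our bounds are unconditional and concern the
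number of evaluations.

Section~\ref{sec:algo} defines the problem class and describes a Newton method
for it. Section~\ref{sec:upper} analyzes that method and gives upper bounds for
the other orders. The lower bounds are proved in Section~\ref{sec:lower} and
combined with the upper bounds in Section~\ref{sec:main}.
Section~\ref{sec:concl} lists open questions. Two computations are deferred to
the appendices.

\paragraph*{Notations}
We write $\|\cdot\|$ for the Euclidean norm and for the norms it induces on
matrices and tensors. For a symmetric tensor $S$ of order $j$, one has
$\|S\|=\max_{\|u\|=1}|S[u]^j|$. The homogeneous part of degree $j$ of a
polynomial $F$ is $F_j$, and $\|F_j\|=\max_{\|u\|=1}|F_j(u)|$, so that
$\|\nabla^jF(0)\|=j!\,\|F_j\|$. A form is a homogeneous polynomial. Throughout,
$q=\max(p,3)$.

\section{The Problem Class and a Regularized Newton Method}\label{sec:algo}

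Starting from $x_0=0$, we seek an $\epsilon$-stationary point of
$f:\R^n\to\R$, that is, a point where $\|\nabla f(x)\|\le\epsilon$. We suppose
that $0<\epsilon\le1\le\Delta$ and make the following assumptions.

\medskip\noindent
\textbf{AS.1} $f$ is a polynomial of degree at most $d$, where $d\ge4$ is even.
We also allow $d=\infty$, meaning that $f$ is real analytic on $\R^n$.

\noindent
\textbf{AS.2} $f(x)\ge f(0)-\Delta$ for all $x\in\R^n$.

\noindent
\textbf{AS.3} $\|\nabla^jf(0)\|\le1$ for all $j\ge1$.

\medskip\noindent
Let $\calF_d(\Delta)$ be the set of these functions, over all dimensions $n$.
Polynomials of odd degree are unbounded below, so nothing is lost by taking $d$
even. AS.3 is a choice of units. Every polynomial satisfies it after division by
a constant. Every finite sum of products of polynomials and exponentials of
linear forms satisfies it after scaling $f$ and $x$. Expanding $\nabla^jf$ at
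the origin shows that, for $R\ge1$, $\|x\|\le R$ and $1\le j\le d$,
\begin{equation}\label{growth}
\|\nabla^jf(x)\|\le e\,R^{d-j}\quad\text{if }d<\infty,
\qquad
\|\nabla^jf(x)\|\le e^R\quad\text{if }d=\infty .
\end{equation}

An \emph{evaluation of order $p$} at $x$ returns
$f(x),\nabla f(x),\dots,\nabla^pf(x)$ exactly. A \emph{method of order $p$}
chooses each evaluation point as a measurable function of the previous answers
and of a random seed. We define $\calC_{p,d}(\Delta,\epsilon)$ as the least $k$
for which some method of order $p$ has, for every $f\in\calF_d(\Delta)$, an
$\epsilon$-stationary point among its first $k$ evaluation points with
probability at least $1/2$. If $p\ge d$, one evaluation determines $f$, so we
take $p<d$.

The degree already matters for existing methods on a fixed polynomial in two
variables.

\begin{lemma}\label{bivariate}
Let $k\ge3$ and $f(a,b)=(1+a^2)^{2k}(ab-1)^2+b^2$. Consider a method started at
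$(2,\frac12)$ whose accepted steps have length at most $S$ and increase neither
$f$ nor its second-order Taylor model. It needs $\Omega(\epsilon^{-k/3})$
iterations to reach an $\epsilon$-stationary iterate as $\epsilon\to0$.
\end{lemma}

\noindent
The proof is in Appendix~\ref{app:biv}. The lemma applies to \al{AN2CLS}, by the
bounds on steps and model decrease in \cite[Section~2]{GJT25}.

We now describe the second-order method. As in \cite{GJT25,GJT25b}, it uses
regularized Newton steps and directions of negative curvature. It runs Newton's
method on $f(y)+\lambda_k\|y-x_k\|^2$ for as long as convergence is fast. If
convergence slows down, the third derivative of $f$ must be large on a plane
which the iteration identifies. Since a cubic form is odd, a few function values
in that plane then give a large decrease.

\begin{figure}[htb]
\noindent\fbox{\parbox{0.97\textwidth}{\small
\textbf{Algorithm 2.1: Regularized Newton with Stencil search (\al{RNS})}
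\begin{description}
\item[Step 0: Initialization.] Given $x_0$ and $\epsilon$, set $k=0$, $r_0=1$,
$\beta=2^{-9}$ and $\eta=2^{-23}$.
\item[Step 1: Termination test.] Evaluate $g_k=\nabla f(x_k)$ and
$H_k=\nabla^2f(x_k)$. Return $x_k$ if $\|g_k\|\le\epsilon$. Set
$\lambda_k=\epsilon/r_k$ and $j=0$.
\item[Step 2: Negative curvature.] If $v\tp H_kv<-\lambda_k$ for a unit vector
$v$, set $\calU_k=\{r_kv\}$ and go to Step~5.
\item[Step 3: First Newton step.] Set
\[
B_k=H_k+2\lambda_kI,\qquad |u|_k=\sqrt{u\tp B_ku/(\epsilon r_k)},\qquad
y_0=x_k,\qquad s_0=-B_k^{-1}g_k .
\]
If $|s_0|_k>\beta$, set $\calU_k=\{\beta s_0/(3|s_0|_k)\}$ and go to Step~5.
\item[Step 4: Further Newton steps.] For $j=1,2,\dots$, set
$y_j=y_{j-1}+s_{j-1}$, return $y_j$ if $\|\nabla f(y_j)\|\le\epsilon$, and
otherwise do the following.

(a) Leave the loop if there is a vector $b$ such that
\[
|b|_k=1\quad\text{and}\quad
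\big|b\tp\big(\nabla^2f(y_j)-\nabla^2f(y_{j-1})\big)b\big|>2^{-j-1}\epsilon r_k .
\]
(b) Solve
\begin{equation}\label{newton}
\big(\nabla^2f(y_j)+2\lambda_kI\big)s_j=-\nabla f(y_j)-2\lambda_k(y_j-x_k).
\end{equation}
If $|s_j|_k>\beta4^{-j}$, set $b=s_j/|s_j|_k$ and leave the loop.

On leaving, set $a=s_{j-1}/|s_{j-1}|_k$ and
$\calU_k=\{a,\,b,\,\frac12(a+b),\,\frac12(a-b)\}$.
\item[Step 5: Stencil search and update.] Set $j_k=j$. Let $x_k^+$ minimize $f$
over the points $x_k+tu$ with $u\in\calU_k$ and $t\in\{\pm1,\pm\frac12\}$. If
\begin{equation}\label{accept}
f(x_k^+)\le f(x_k)-\eta\,2^{j_k}\epsilon r_k,
\end{equation}
set $x_{k+1}=x_k^+$ and $r_{k+1}=r_k$. Otherwise set $x_{k+1}=x_k$ and
$r_{k+1}=r_k/2$. Increment $k$ and go to Step~1.
\end{description}}}
\end{figure}

Two comments on the \al{RNS} algorithm may be useful.
\begin{enumerate}
\item It benefits from the smoothness of the third derivative without evaluating
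it. For convex functions this idea is due to Nesterov \cite{N21}; see also
\cite{DMN24}. Cancelling the cubic term by trying both signs of a direction is
taken from \cite{CDHS17}.
\item The factor $2^{j_k}$ in \eqref{accept} makes a long inner loop pay for
itself. This is why no logarithm multiplies the final bound.
\end{enumerate}
An iteration is called \emph{successful} if \eqref{accept} holds.

\section{Upper Bounds}\label{sec:upper}

\subsection{Complexity Analysis of \al{RNS}}

In the next two proofs we drop the index $k$. In Steps~3 and~4 we have
$B\succeq\lambda I$ and $B\succeq H$, so that
\begin{equation}\label{norms}
\|u\|\le r|u|\qquad\text{and}\qquad u\tp Hu\le\epsilon r|u|^2 .
\end{equation}

\begin{lemma}\label{inner}
Step~4 is well defined, its iterates satisfy $\|y_j-x_k\|\le r_k/4$, and it ends
with $j\le1+\log_{16}(2+\|H_k\|/\epsilon)$. The matrix of every system
\eqref{newton} that is solved lies between $\frac12B_k$ and $\frac32B_k$.
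\end{lemma}

\begin{proof}
The last claim follows from test (a) and $\sum_{j\ge1}2^{-j-1}=\frac12$. The
bound on $\|y_j-x\|$ follows from \eqref{norms} and
$\sum_{j\ge0}\beta4^{-j}\le\frac14$. If $s_j$ has been computed and
$|s_j|\le\beta4^{-j}$, then $y_j$ was not returned, and \eqref{newton} gives
\[
\epsilon<\|\nabla f(y_j)\|\le\tfrac32\sqrt{\|B\|\epsilon r}\;|s_j|+\tfrac12\epsilon .
\]
Hence $s_j\ne0$ and $16^j\le\|B\|r/\epsilon\le2+\|H\|/\epsilon$.
\end{proof}

\begin{lemma}\label{success}
Suppose that $\|\nabla^4f\|\le L$ on the ball of radius $r_k$ around $x_k$ and
that $Lr_k^3\le\epsilon$. Then iteration $k$ returns a point or is successful.
\end{lemma}

\begin{proof}
Put $E=\epsilon r$, so that $Lr^4\le E$, and $S=\nabla^3f(x)$. For $\|u\|\le r$
and $|t|\le1$, Taylor's theorem gives
\[
f(x+tu)\le f(x)+\tfrac12t^2u\tp Hu+\varphi(t)+\tfrac1{24}L\|u\|^4,
\qquad \varphi(t)=t\,g\tp u+\tfrac16t^3S[u]^3 .
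\]
The function $\varphi$ is odd. If $\calU$ comes from Step~2, one of the choices
$t=\pm1$ thus decreases $f$ by at least $E/2-E/24$, and \eqref{accept} holds.

For the other cases we use $8\varphi(\frac12)-\varphi(1)=3g\tp u$ and
$\varphi(1)-2\varphi(\frac12)=\frac18S[u]^3$. With \eqref{norms}, these
identities give, for every $u\in\calU$,
\begin{equation}\label{stencil}
f(x)-f(x^+)\ge\max\Big(\frac{|g\tp u|}{3},\frac{|S[u]^3|}{24}\Big)
-\frac{E|u|^2}{2}-\frac{E|u|^4}{24}.
\end{equation}
If $\calU$ comes from Step~3, then $|u|=\beta/3$ and
$|g\tp u|=\beta E|s_0|/3>\beta^2E/3$. The right-hand side of \eqref{stencil}
then exceeds $\beta^2E/32=\eta E$.

Suppose finally that $\calU$ comes from Step~4, so $j\ge1$, and let
$\Sigma=\max_{u\in\calU}|S[u]^3|$. The identity
$S[a+b]^3+S[a-b]^3=2S[a]^3+6S[a,b,b]$ gives $|S[a,b,b]|\le3\Sigma$, and
similarly $|S[a,a,b]|\le3\Sigma$. On the segment $[y_{j-1},y_j]$, both
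$|\nabla^3f[a,b,b]|$ and $|\nabla^3f[a,a,b]|$ are therefore at most $3\Sigma+E$.
If the loop was left in (a), we deduce that
\[
2^{-j-1}E<|s_{j-1}|\,(3\Sigma+E)\le\beta4^{1-j}(3\Sigma+E).
\]
If it was left in (b), the Newton equation at $y_{j-1}$ shows that the
right-hand side of \eqref{newton} equals
$-\int_0^1(1-t)\nabla^3f(y_{j-1}+ts_{j-1})[s_{j-1}]^2\,dt$. Multiplying by $b$
and using Lemma~\ref{inner}, we get
\[
\tfrac12\beta4^{-j}E<\tfrac12|s_j|E\le\tfrac12|s_{j-1}|^2(3\Sigma+E)
\le\tfrac12\beta^24^{2-2j}(3\Sigma+E).
\]
In both cases $3\Sigma+E>2^{j+6}E$, so $\Sigma\ge21\cdot2^jE$. Since $|u|\le1$
on $\calU$, \eqref{stencil} gives a decrease of at least
$(21\cdot2^j-13)E/24\ge2^{j-1}E$.
\end{proof}

The resulting bound requires no global smoothness.

\begin{theorem}\label{rns}
Let $f$ be four times continuously differentiable and satisfy AS.2. Let $L_H$
and $L\ge1$ bound $\|\nabla^2f\|$ and $\|\nabla^4f\|$ on the ball of radius
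$1+\Delta/(\eta\epsilon)$ around $x_0$. Then \al{RNS} returns an
$\epsilon$-stationary point after at most
\[
\frac{34\,\Delta L^{1/3}}{\eta\,\epsilon^{4/3}}
+\Big(18+\log_{16}\Big(2+\frac{L_H}{\epsilon}\Big)\Big)
\Big(2+\frac13\log_2\frac{L}{\epsilon}\Big)
\]
evaluations of order two.
\end{theorem}

\begin{proof}
By AS.2 and \eqref{accept}, the sum of $2^{j_k}r_k$ over successful iterations
is at most $\Delta/(\eta\epsilon)$. Each of them moves the iterate by at most
$r_k\le1$, so Lemma~\ref{success} applies with the constant $L$ at every
iteration. Hence $r_k\ge\frac12(\epsilon/L)^{1/3}$, and at most
$1+\frac13\log_2(L/\epsilon)$ iterations are unsuccessful. Iteration $k$ uses at
most $j_k+17\le17\cdot2^{j_k}$ evaluations. The first term of the bound covers
the successful iterations. By Lemma~\ref{inner}, the second covers the
unsuccessful ones and the last.
\end{proof}

\subsection{Other Orders}

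For the other orders it suffices to confine known methods to a ball of radius
$\calO(\Delta/\epsilon)$.

\begin{lemma}\label{tensor}
Let $p\ge1$ and let $f\in C^{p+1}$ satisfy AS.2. Let $L\ge1$ bound
$\|\nabla^{p+1}f\|$ on the ball of radius $1+4\Delta/\epsilon$ around $x_0$.
Then $2+4\Delta(2L)^{1/p}\epsilon^{-(p+1)/p}$ evaluations of order $p$ suffice.
\end{lemma}

\begin{proof}
Let $r=(\epsilon/2L)^{1/p}$ and let $m_k$ be the Taylor model of degree $p$ at
$x_k$. Set $x_{k+1}=x_k+s_k$, where $s_k$ minimizes
$m_k(s)+\frac\epsilon2\|s\|$ over $\|s\|\le r$. Suppose that
$\|x_k\|\le4\Delta/\epsilon$. If $\|s_k\|<r$, then
$\|\nabla m_k(s_k)\|\le\epsilon/2$ and $\|\nabla f(x_{k+1})\|\le\epsilon$. If
$\|s_k\|=r$, then $f(x_{k+1})\le f(x_k)-\epsilon r/4$. By AS.2, this happens at
most $4\Delta/(\epsilon r)$ times, which also preserves the bound on $\|x_k\|$.
\end{proof}

For $p=1$ we use the following result \cite[Theorem~2]{CDHS17}. Let $\phi$
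satisfy AS.2, with $\|\nabla^2\phi\|\le L_H$ and $\|\nabla^4\phi\|\le L$ on
$\R^n$, and let $\epsilon^{2/3}\le\min(\Delta^{1/2}L^{1/6},L_H/(8L^{1/3}))$.
Then the guarded accelerated gradient method finds an $\epsilon$-stationary
point of $\phi$ in
$\calO(\Delta L_H^{1/2}L^{1/6}\epsilon^{-5/3}\log(500L_H\Delta/\epsilon^2))$
evaluations of order one. By construction of that method, the value of $\phi$ at
this point is at most $\phi(x_0)$.

\begin{lemma}\label{firstorder}
For $d<\infty$ and $M=\Delta^{d-1}\epsilon^{-d}$, we have
$\calC_{1,d}(\Delta,\epsilon)=\calO(M^{2/3}\log(2M))$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on
$[4,\infty)$. With $R=4\Delta/\epsilon$, let
\[
\phi(x)=f\big(\chi(\|x\|^2/R^2)\,x\big)+\frac{\epsilon}{4R}\|x\|^2 .
\]
The $j$-th derivative of the inner map is $\calO(R^{1-j})$, independently of
$n$. By \eqref{growth} and the chain rule, we may take $L_H=CR^{d-2}$ and
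$L=CR^{d-4}$ with $C\ge1$ depending only on $d$. The quoted result, with
tolerance $\epsilon/2$, gives the stated count. Its output satisfies
$\phi(x)\le\phi(0)$, so $\|x\|\le R$ by AS.2. Thus
$\nabla f(x)=\nabla\phi(x)-\epsilon x/(2R)$ has norm at most $\epsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $d<\infty$, and $d_0$ is the smallest even integer larger than
$q$. Thus $d_0\le d$ and $d_0\le q+2$.

\subsection{Polynomial Chains}

\begin{lemma}\label{chain}
For each $p\ge1$ there are constants $\kappa\ge1$ and
$\delta,\varsigma\in(0,1)$ with the following property. Let $N\ge1$ be an
integer, and let $T=N$ if $p\ge2$ and $T=N(N+1)$ if $p=1$. There is a polynomial
$F$ of degree at most $d_0$ in $T$ blocks of variables $u_1,\dots,u_T$, each of
size one if $p\le2$ and of size two otherwise, such that
\begin{itemize}
\item[\rm(C1)] $F\ge N$, and $\|F_j\|\le\kappa N^{q+1-j}$ for all $j\ge0$;
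\item[\rm(C2)] $F(u)\le\kappa N+(Xu)\tp\nabla F(u)$ for all $u$, where $X$ is a
fixed diagonal matrix with diagonal entries in $\{1,2\}$;
\item[\rm(C3)] if $\|\nabla F(u)+\nu u\|\le\varsigma$ for some
$\nu\in[0,\varsigma]$, then $\|u_T\|\ge\delta$;
\item[\rm(C4)] $F(u)=\ell(u_1)+\sum_iK(u_i)+P(u)$, where $\ell$ is affine,
$K=0$ if $p\le2$, and each monomial of $P$ has degree at least $p+1$ and
involves one block or two consecutive blocks.
\end{itemize}
Properties {\rm(C1)--(C3)} persist, with the same constants, when any number of
copies of $K$ in new blocks of variables are added to $F$.
\end{lemma}

\begin{proof}
For every $p$ the polynomial has the form
\begin{equation}\label{Fdef}
F=2N+U-C,\qquad C=\gamma\sum_{i=1}^N\big(a_it_i+\theta a_{i-1}b_i\big),
\qquad\theta=\tfrac18,\qquad a_0=1 .
\end{equation}
Here $t_i$ and $b_i$ are variables, $a_i$ is a monomial, and $t_N$ belongs to
the last block. We put $t_{N+1}=b_{N+1}=0$, and an even integer $m\ge2$ is
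attached to the construction. For $p=2$ we take
\[
u_i=t_i=b_i,\qquad a_i=t_i^2,\qquad U=\sum_it_i^4,\qquad X=I,\qquad m=2 .
\]
Then (C4) is clear. A monomial of degree $j\ge2$ in $(u_{i-1},u_i)$ is at most
$\|u_{i-1}\|^j+\|u_i\|^j$ in absolute value, so the sum of its translates along
the chain has norm at most $2$. This gives the bounds on $\|F_j\|$. The rest of
the proof uses only three facts, \eqref{F1}--\eqref{F3} below. They are
immediate for $p=2$. The other constructions, with the verification of these
facts, of (C4) and of the bounds on $\|F_j\|$, are in Appendix~\ref{app:chain}.

The first fact is that, for some $\kappa_1$ depending only on $p$,
\begin{equation}\label{F1}
U\ge0,\qquad (Xu)\tp\nabla U\ge2U,\qquad
|C|+|(Xu)\tp\nabla C|\le\gamma\kappa_1(N+U).
\end{equation}
Fix $\gamma=\min(1/\kappa_1,1/(2p))$. Then $F\ge N$ and
$F-(Xu)\tp\nabla F\le3N$, which gives (C1) and (C2).

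Now let $\varsigma=\delta^{m+1}$ with $\delta$ small, and suppose that $u$ and
$\nu$ satisfy the hypothesis of (C3). The other two facts are that, for
$1\le i\le N$ and some $\kappa_2$ depending only on $p$,
\begin{align}
|t_i|,|t_{i+1}|<\delta\ &\Longrightarrow\
\big|(m+1)t_i^m+m\theta t_i^{m-1}t_{i+1}+\theta a_{i-1}\big|
\le\kappa_2\delta^{m+1}(1+|a_{i-1}|),\label{F2}\\
|t_i|\ge\delta>|t_{i+1}|\ &\Longrightarrow\
a_i\ge(\delta/2)^m\ \text{ or }\ a_i\le-1 .\label{F3}
\end{align}
(For $p=2$, \eqref{F2} is read from
$\partial F/\partial t_i=4t_i^3-\gamma(3t_i^2+2\theta t_it_{i+1}+\theta a_{i-1})$.)

Assume that $|t_N|<\delta$, and let $i\ge1$ be the smallest index such that
$|t_l|<\delta$ for all $l\ge i$. By \eqref{F3}, or because $a_0=1$, either
$a_{i-1}\le-1$ or $a_{i-1}\ge(\delta/2)^m$. In the first case, the left-hand
side of the inequality in \eqref{F2} is at least $\theta|a_{i-1}|/2$ for small
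$\delta$. The same holds in the second case, because Young's inequality gives
\[
(m+1)t_i^m+m\theta t_i^{m-1}t_{i+1}\ge-(\theta\delta)^m
\ge-\tfrac12\theta(\delta/2)^m .
\]
In both cases the right-hand side is at most $\kappa_2\delta(2^m+1)|a_{i-1}|$.
This is a contradiction once $\delta$ is small enough in terms of $p$, and (C3)
follows.
\end{proof}

\subsection{Homogenization}

Merely rescaling a chain gives no dependence on the degree. We therefore
homogenize it with a new variable $\zeta$, and add a linear term which pushes
$\zeta$ far from the origin, where AS.3 allows large derivatives. The difficulty
is to exclude approximate stationary points along the way.

Let $F$ have degree at most $d_0$ and satisfy (C1)--(C3). Define
\[
c=\frac\varsigma6,\qquad\varrho=\frac16N^{1-q/(d-1)},\qquad\mu=\frac c\varrho,
\qquad R=\frac{c\,\Delta}{50\kappa^2\epsilon},\qquad r=\frac R{dN}.
\]
Since $q\le d-1$, we have $\mu\le\varsigma$. For $x=(\zeta,y)$, let
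\begin{equation}\label{fdef}
\begin{gathered}
\Phi(\tau,w)=\sum_j\tau^{d-j}F_j(w),\qquad
\Psi(\tau,w)=\Phi(\tau,w)-5d\kappa N\tau+\frac\mu2\|w\|^2,\\
f(x)=\frac{2\epsilon r}{c}\,\Psi\Big(\frac\zeta R,\frac yr\Big).
\end{gathered}
\end{equation}
Then $f=f_1+f_2+f_d$. For $\tau\ne0$ we have $\Phi=\tau^dF(w/\tau)$, so that
$\Phi\ge N\tau^d$ everywhere.

\begin{lemma}\label{homog}
There are constants $\epsilon_p>0$ and $\kappa_p\ge1$, depending only on $p$,
such that the following holds if $\epsilon\le\epsilon_p$ and
\begin{equation}\label{Ncond}
N^q\le\frac{\Delta^{d-1}}{\kappa_p^d\,d!\,\epsilon^d}.
\end{equation}
The polynomial \eqref{fdef} belongs to $\calF_d(\Delta)$ and satisfies
$\|\nabla^df(0)\|\le\frac12$. Moreover, $\|y_T\|\ge\delta r$ whenever
$\|\nabla f(\zeta,y)\|\le2\epsilon$.
\end{lemma}

\begin{proof}
We have $\Psi(0)=0$ and $\Psi\ge N(\tau^d-5d\kappa\tau)\ge-25d\kappa^2N$, which
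gives AS.2. Take $\kappa_p=2^{q+1}50\kappa^2/c$. Then \eqref{Ncond} implies
$N^q\le cR^{d-1}/(8\kappa d^{q+1}d!\,\epsilon)$. By (C1),
\[
\|\nabla^df(0)\|\le d!\,\frac{2\epsilon r}{c}\sum_{j\le d_0}R^{j-d}r^{-j}\kappa N^{q+1-j}
\le d!\,\frac{4\kappa\epsilon}{c}\,d^{q+1}R^{1-d}N^q\le\frac12 .
\]
Using $N^q\le R^{d-1}/(d!\,\epsilon)$ and $d!\ge(d/e)^{d-1}$, we also get
\[
\|\nabla^2f(0)\|=\frac{12\,\epsilon\,d\,N^{q/(d-1)}}{R}\le12e\,\epsilon^{2/3},
\qquad\|\nabla f(0)\|=\frac{10\kappa\epsilon}{c}.
\]
Thus AS.3 holds if $\epsilon_p$ is small enough.

Suppose now that $\|\nabla f(x)\|\le2\epsilon$, and put $\tau=\zeta/R$ and
$w=y/r$. Then
\begin{equation}\label{stat}
\partial_\tau\Phi\ge4d\kappa N\qquad\text{and}\qquad\|\nabla_w\Phi+\mu w\|\le c .
\end{equation}
Multiplying (C2) at $u=w/\tau$ by $\tau^d$ gives
$\Phi\le\kappa N\tau^d+(Xw)\tp\nabla_w\Phi$, an inequality which extends to
$\tau=0$ by continuity. By \eqref{stat},
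$(Xw)\tp\nabla_w\Phi\le2c\|w\|-\mu\|w\|^2\le2c\varrho-\frac\mu2\|w\|^2$.
Therefore
\begin{equation}\label{energy}
\Phi+\frac\mu2\|w\|^2\le\Omega,\qquad\text{where}\quad\Omega=\kappa N\tau^d+2c\varrho .
\end{equation}
Euler's identity $\tau\partial_\tau\Phi=d\Phi-w\tp\nabla_w\Phi$ and \eqref{stat}
now give
\[
4d\kappa N|\tau|\le d\Phi+\mu\|w\|^2+c\|w\|
\le d\Phi+\tfrac32\mu\|w\|^2+\tfrac12c\varrho\le2d\,\Omega .
\]
Assume that $|\tau|<1$. Then $\tau^d\le|\tau|$, and the last display yields
$\kappa N|\tau|\le2c\varrho$. Hence $|\tau|\le3\varrho/N$ and
$\Omega\le4c\varrho$, so $\|w\|\le3\varrho$ by \eqref{energy}. Using (C1),
\[
|\partial_\tau\Phi|\le\sum_{j=0}^{d-1}d\Big(\frac{3\varrho}N\Big)^{d-1-j}
\kappa N^{q+1-j}(3\varrho)^j=d^2\,2^{1-d}\kappa N\le d\kappa N,
\]
which contradicts \eqref{stat}. Thus $|\tau|\ge1$. With $u=w/\tau$ and
$\nu=\mu\tau^{2-d}\in[0,\varsigma]$, the second part of \eqref{stat} gives
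$\|\nabla F(u)+\nu u\|\le c|\tau|^{1-d}\le\varsigma$. By (C3),
$\|y_T\|=r|\tau|\,\|u_T\|\ge\delta r$.
\end{proof}

\subsection{Hiding the Chain}

It remains to show that a method discovers at most one block per evaluation.

\begin{theorem}\label{lower}
Let $\epsilon\le\epsilon_p$, let the integer $N\ge1$ satisfy \eqref{Ncond}, and
let $T$ be as in Lemma~\ref{chain}. For every method of order $p$ there is
$\tilde f\in\calF_d(\Delta)$, with positive definite leading form, on which the
first $T-1$ evaluation points all fail to be $\epsilon$-stationary with
probability at least $4/5$. In particular,
$\calC_{p,d}(\Delta,\epsilon)\ge T$.
\end{theorem}

\begin{proof}
We construct a random $\tilde f$. We show that, for each fixed seed of the
method, with probability at least $4/5$ it has the stated form and the method
fails on it. Averaging over the seed then gives the result.

\emph{The random polynomial.} Make $D$ copies $u_{i,1},\dots,u_{i,D}$ of each
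block, where $D$ will be chosen last. Let $n\le2TD$ be the resulting number of
variables. Put $l_1=1$ and draw $l_2,\dots,l_T$ independently and uniformly from
$\{1,\dots,D\}$. By Lemma~\ref{chain}, the polynomial
\[
\ell(u_{1,1})+\sum_{i,l}K(u_{i,l})+P(u_{1,l_1},\dots,u_{T,l_T})
\]
satisfies (C1)--(C3), with $u_{T,l_T}$ as its last block. Let $f$ be obtained
from it by \eqref{fdef}.

Equip $\mathcal H=\bigoplus_{j=p+1}^d(\R^n)^{\otimes j}$ with its entrywise
inner product and norm $\|\cdot\|_F$. For $Y=(Y_j)\in\mathcal H$, write
$Y(x)=\sum_j\zeta^{d-j}\langle Y_j,y^{\otimes j}\rangle$. By (C4),
$f(x)=f^\circ(x)+A(x)$, where $f^\circ$ does not depend on the indices $l_i$.
The tensor $A\in\mathcal H$ is a linear combination of products of coordinate
vectors, one for each monomial of $P$, with coefficients independent of $D$. Let
$Z\in\mathcal H$ be independent of the indices, with independent
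$\mathcal N(0,1/n)$ entries. For a number $\sigma>0$, define
\[
\tilde f=f+\sigma G,\qquad G(x)=Z(x)+4d^2\|x\|^d .
\]

\emph{The perturbation is harmless.} The unit sphere of $\R^n$ has a
$1/(2d)$-net with at most $(1+4d)^n$ points. The induced norm of $Z_j$ is at
most twice the largest of its values on $j$-tuples of these points. A union
bound shows that all the $Z_j$ have norm at most $4d$, except with probability
$2d(1+4d)^{nd}e^{-2nd^2}<1/10$. We call this the regular event. On it, $G$ is a
positive definite form of norm at most $8d^2$. If moreover
$\|\nabla\tilde f(x)\|\le\epsilon$, Euler's identity gives
\[
\epsilon\|x\|\ge x\tp\nabla\tilde f(x)\ge-\|x\|+2f_2(x)+d\,f_d(x).
\]
Here $f_2$ is a positive multiple of $\|y\|^2$ and $f_d$ is at least a positive
multiple of $\zeta^d$. Hence $\|x\|\le\bar R$ for a number $\bar R$ independent
of $D$ and $\sigma$. Fix $\sigma$ so small that $8d^2d!\,\sigma\le\frac12$ and
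$8d^3\bar R^{d-1}\sigma\le\epsilon$. By Lemma~\ref{homog}, on the regular event
$\tilde f\in\calF_d(\Delta)$ and
\begin{equation}\label{target}
\|\nabla\tilde f(\zeta,y)\|\le\epsilon\quad\Longrightarrow\quad
\|y\|\le\bar R\ \text{ and }\ \|y_{T,l_T}\|\ge\delta r .
\end{equation}

\emph{What the method observes.} We do not condition on the regular event. The
only unknown part of $\tilde f$ is $Y(x)$, where $Y=A+\sigma Z$. Let $V_k$ be
the span of the $y$-components of the first $k$ evaluation points, and let
$\Pi_k$ be the orthogonal projector onto $V_k$. Let $\sfP_k$ be the orthogonal
projector of $\mathcal H$ whose kernel is $\bigoplus_j(V_k^\perp)^{\otimes j}$.
Since $j>p$, a derivative of order at most $p$ of
$\langle Y_j,y^{\otimes j}\rangle$ retains at least one factor $y$. The $k$-th
answer is thus determined by $\sfP_kY$ and the evaluation point. Consequently
$V_{k+1}$ is a function of $\sfP_1Y,\dots,\sfP_kY$. Define
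\[
\omega_k=D\sum_{i>k}\ \sum_{e\in\mathcal E_i}\|\Pi_ke\|^2,
\]
where $\mathcal E_i$ is the set of coordinate vectors of the block $u_{i,l_i}$.
We claim that there is $\Gamma$, independent of $D$ and of the method, such that
for $0\le k\le T-2$, $s\ge0$ and $s'>0$,
\begin{equation}\label{step}
\mathbb P(\omega_k\le s,\ \omega_{k+1}>s')\le T\,e^{\Gamma s/2}/\sqrt{s'} .
\end{equation}

\emph{Proof of the claim.} Write $A=A'+A''$, where $A''$ collects the monomials
that involve a block of index at least $k+2$. By (C4), these involve only blocks
of index larger than $k$. For unit vectors $e_1,\dots,e_j$,
\[
\|\sfP_k(e_1\otimes\dots\otimes e_j)\|_F^2
=1-\prod_a\big(1-\|\Pi_ke_a\|^2\big)\le\sum_a\|\Pi_ke_a\|^2 .
\]
With $v=\sigma^2/n$ and $n\le2TD$, it follows that
$\|\sfP_kA''\|_F^2/v\le\Gamma\omega_k$ for a suitable $\Gamma$.

Let $\mathbb Q$ be the law of the indices and of $Y$ when $Y=A'+\sigma Z$
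instead. Under $\mathbb Q$, $Y$ and hence $\Pi_{k+1}$ are independent of
$l_{k+2},\dots,l_T$. Averaging over these indices gives
$\mathbb E_{\mathbb Q}\,\omega_{k+1}\le T(k+1)\le T^2$, because the trace of
$\Pi_{k+1}$ is at most $k+1$.

Let $\xi=Y-A'$, and let $\mathcal G_i$ be the $\sigma$-field generated by the
indices and by $\sfP_1Y,\dots,\sfP_iY$. The projectors $\sfP_i$ increase, and
$\sfP_{i+1}$ is $\mathcal G_i$-measurable. By induction on $i$, under
$\mathbb Q$ and given $\mathcal G_i$, the vector $(I-\sfP_i)\xi$ is therefore a
centered Gaussian with covariance $v(I-\sfP_i)$. So, for any $h\in\mathcal H$
depending only on the indices,
\[
\Lambda(h):=\exp\frac{\langle\sfP_kh,\xi\rangle-\frac12\|\sfP_kh\|_F^2}{v}
=\mathbb E_{\mathbb Q}\Big[\exp\frac{\langle h,\xi\rangle-\frac12\|h\|_F^2}{v}
\,\Big|\,\mathcal G_k\Big].
\]
In particular $\mathbb E_{\mathbb Q}\Lambda(h)=1$, and $\Lambda(A'')$ is the
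density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal G_k$. When
$\omega_k\le s$,
\[
\Lambda(A'')^2=\Lambda(2A'')\exp\big(\|\sfP_kA''\|_F^2/v\big)
\le\Lambda(2A'')\,e^{\Gamma s}.
\]
The event in \eqref{step} belongs to $\mathcal G_k$. By the Cauchy--Schwarz
inequality, its probability is at most
$e^{\Gamma s/2}\,\mathbb Q(\omega_{k+1}>s')^{1/2}$. Markov's inequality gives
\eqref{step}.

\emph{Conclusion.} Put $s_0=0$ and $s_{k+1}=100\,T^4e^{\Gamma s_k}$. Since
$\omega_0=0$, summing \eqref{step} shows that $\omega_{T-1}\le s_{T-1}$ with
probability at least $9/10$. Choose $D>s_{T-1}\bar R^2/(\delta r)^2$. Then every
$y\in V_{T-1}$ with $\|y\|\le\bar R$ satisfies
$\|y_{T,l_T}\|^2\le\bar R^2\omega_{T-1}/D<(\delta r)^2$. If the regular event
also occurs, \eqref{target} shows that none of the first $T-1$ evaluation points
is $\epsilon$-stationary.
\end{proof}

The dimension used in this proof is finite but enormous. For deterministic
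methods of order $p\le2$, such as \al{AN2CLS}, $2T+1$ variables suffice, by the
classical resisting oracle \cite{NY83}. Indeed, add $T$ dummy variables to $F$,
form $f$ by \eqref{fdef}, and rotate $y\in\R^{2T}$. Since $K=0$, the result
depends on $y$ only through $\|y\|^2$ and $v_1\tp y,\dots,v_T\tp y$, for
orthonormal vectors $v_i$. Fix $v_1$. Once the $k$-th point is chosen, take
$v_{k+1}$ orthogonal to $v_1,\dots,v_k$ and to $V_k$. By (C4), the $k$-th answer
does not depend on the later $v_i$. Hence $v_T$ is orthogonal to $V_{T-1}$, and
Lemma~\ref{homog} applies.

\section{The Optimal Complexity}\label{sec:main}

\begin{theorem}\label{main}
For every $p\ge1$ there is $\epsilon_p>0$ such that the following holds for
$\Delta\ge1$ and $0<\epsilon\le\epsilon_p$. If $d$ is even, $d>\max(p,3)$ and
$M=\Delta^{d-1}\epsilon^{-d}$, then
\begin{align*}
\calC_{1,d}(\Delta,\epsilon)&=\Omega\big(M^{2/3}\big)\ \text{ and }\
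\calO\big(M^{2/3}\log M\big),\\
\calC_{2,d}(\Delta,\epsilon)&=\Theta\big(M^{1/3}\big),\\
\calC_{p,d}(\Delta,\epsilon)&=\Theta\big(M^{1/p}\big)\quad\text{for }p\ge3,
\end{align*}
with constants depending only on $p$ and $d$. Moreover,
$\log\calC_{p,\infty}(\Delta,\epsilon)=\Theta(\Delta/\epsilon)$, with constants
depending only on $p$. All the upper bounds are attained by deterministic
methods.
\end{theorem}

\begin{proof}
Let $d<\infty$. For $p\ge2$, by \eqref{growth}, we may take
$L=\calO((\Delta/\epsilon)^{d-q-1})$ in Theorem~\ref{rns} or
Lemma~\ref{tensor}. Then $\Delta L^{1/q}\epsilon^{-(q+1)/q}=\calO(M^{1/q})$, and
the additional term in Theorem~\ref{rns} is $\calO(\log^2M)$.
Lemma~\ref{firstorder} covers $p=1$. For the lower bounds, apply
Theorem~\ref{lower} with the largest integer $N$ satisfying \eqref{Ncond}. If
that integer is zero, use $\calC_{p,d}\ge1$ instead.

For $d=\infty$, Lemma~\ref{tensor} applies with $L=e^{1+4\Delta/\epsilon}$.
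Conversely, let $d$ be the largest even integer not exceeding
$\Delta/(e\kappa_p\epsilon)$. After reducing $\epsilon_p$ if necessary, we have
$d>q$ and $\log\Delta\le\log(\Delta/\epsilon)\le d/2$. Since $d!\le d^d$, the
right-hand side of \eqref{Ncond} is at least $e^d/\Delta\ge e^{d/2}$. As
$\calF_d(\Delta)\subset\calF_\infty(\Delta)$, Theorem~\ref{lower} gives
$\calC_{p,\infty}\ge\lfloor e^{d/(2q)}\rfloor$.
\end{proof}

We point out three consequences.
\begin{enumerate}
\item A second-order bound $\calO(\epsilon^{-3/2})$, with or without logarithmic
factors, holds uniformly on $\calF_d(1)$ if and only if $d=4$. The polynomials
of Theorem~\ref{lower} have positive definite leading forms, so each of them is
coercive and satisfies \eqref{L0L1} for some $L_0$ and $L_1$. There is no
conflict with \cite{GJT25,FMT26}, since the constants in those results cannot be
uniform over the class.
\item For odd $p\ge3$ and $d=p+1$, the $p$-th derivative is globally Lipschitz
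continuous and $M^{1/p}=\Delta\epsilon^{-(p+1)/p}$. The randomized lower bound
of \cite{CDHS20} thus already holds for polynomials of the lowest possible
degree.
\item On polynomials, Hessians halve the exponent of gradient methods, and third
derivatives bring no further gain. Every additional order from the fourth onward
does reduce the exponent.
\end{enumerate}

\section{Conclusions and Perspectives}\label{sec:concl}

We have determined the dimension-independent evaluation complexity of finding
stationary points of polynomials, for every degree from four on and every order
of derivatives, up to a logarithm when $p=1$. Its exponent grows linearly with
the degree, and the cost becomes exponential for functions of exponential type.
Extending the classical rates to these objectives therefore requires an
assumption, such as \eqref{L0L1} with moderate constants, which excludes some of
them.

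Several questions remain open. One is whether the logarithm is needed for $p=1$.
Another is whether the randomized lower bounds hold in dimension polynomial in
$1/\epsilon$. It would also be useful to know the exponents for structured
subclasses, such as least-squares problems and tensor decompositions. Finally,
the constants of \al{RNS} were chosen to shorten the proofs, and we have not
studied its numerical behaviour.

\appendix

\section{Proof of Lemma~\ref{bivariate}}\label{app:biv}

Write $A=(1+a^2)^k$, $h=ab-1$ and $u=Ah$, so that $f=u^2+b^2$. At every iterate
$f\le\frac14$. Hence $|u|\le\frac12$, $|a|\ge1$ and
$1/(2|a|)\le|b|\le\frac12$. Constants below depend on $k$ and $S$.

Consider an accepted step $s=(s_1,s_2)$ and put $Q=As_1s_2$. Since
$\|s\|\le S$, we have $h=\calO(1/A)$ at both ends of the step. The change in $h$
is $\nabla h\tp s+s_1s_2$, so $A\nabla h\tp s=-Q+\calO(1)$. It follows that
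$\nabla u\tp s=-Q+\calO(1)$ and $s\tp\nabla^2u\,s=\calO(1+|Q|)$. The value of
the Taylor model is
\[
(u+\nabla u\tp s)^2+u\,s\tp\nabla^2u\,s+(b+s_2)^2\le\tfrac14 ,
\]
which forces $Q=\calO(1)$. Multiplying $bs_1+as_2=\nabla h\tp s=\calO(1/A)$ by
$s_1$ gives $bs_1^2=\calO(|a|/A)$, and so $s_1=\calO(|a|^{1-k})$. Each step thus
increases $|a|^k$ by $\calO(1)$.

At an $\epsilon$-stationary iterate, $\partial_bf=2uAa+2b$ gives
$|u|\le1/(A|a|)$. Since $A^2\ge4^k\ge16k$ and $0\le aA'/A\le2k$,
\[
2|a|\epsilon\ge b\,\partial_bf-a\,\partial_af=2b^2-2u^2\frac{aA'}{A}
\ge\frac1{2a^2}-\frac{4k}{A^2a^2}\ge\frac1{4a^2}.
\]
Hence $|a|^k\ge(8\epsilon)^{-k/3}$, and the lemma follows. \hfill$\Box$

\section{Proof of Lemma~\ref{chain} for $p\ne2$}\label{app:chain}

We specify the terms of \eqref{Fdef} and verify (C4), the bounds on $\|F_j\|$
and \eqref{F1}--\eqref{F3}. Constants in $\calO(\cdot)$ depend only on $p$.

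\subsection{The Case $p=1$}

For $1\le i\le N$ we use a group of $N+1$ scalar blocks
$b_i,w_{i,1},\dots,w_{i,N-1},t_i$, in this order, and we list the groups
consecutively. Put $v_{i,0}=b_i$, $v_{i,N}=t_i$ and $v_{i,l}=\sqrt N\,w_{i,l}$
for $0<l<N$. Take
\[
a_i=t_i^2,\qquad Q_i=N\sum_{l=0}^{N-1}(v_{i,l+1}-v_{i,l})^2,\qquad
U=\sum_i(t_i^4+Q_i),\qquad X=I,\qquad m=2 .
\]
Then (C4) and \eqref{F3} are clear. We have $\|F_2\|\le4N^2$, and the parts of
degree $1$, $3$ and $4$ have norm $\calO(1)$. The Cauchy--Schwarz inequality
gives $(v_{i,l}-t_i)^2\le Q_i$ for all $l$. Hence
$|a_{i-1}b_i|\le a_{i-1}^2+2t_i^2+2Q_i$, and \eqref{F1} follows.

To prove \eqref{F2}, let $e$ be the direction in group $i$ that increases every
$v_{i,l}$ by one. Write the part of $u$ in this group as $t_ie+h$. Then
$\|e\|^2\le3$, $\|h\|^2\le2Q_i$, and
$h\tp\nabla F=2Q_i-\gamma\theta a_{i-1}(b_i-t_i)$. If $|t_i|\le1$, the
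inequality $h\tp(\nabla F+\nu u)\le\varsigma\|h\|$ yields
$2Q_i\le a_{i-1}\sqrt{Q_i}+(1+\sqrt3)\varsigma\|h\|$. Therefore
\[
\sqrt{Q_i}\le a_{i-1}+2\varsigma .
\]
Now let $|t_i|,|t_{i+1}|<\delta$. This bound for group $i+1$ gives
$b_{i+1}=t_{i+1}+\calO(\delta^2)$, which is trivial if $i=N$. For group $i$ it
gives $e\tp u=\calO(1+a_{i-1})$. Finally,
\[
e\tp(\nabla F+\nu u)=4t_i^3-\gamma\big(3t_i^2+2\theta t_ib_{i+1}+\theta a_{i-1}\big)
+\nu\,e\tp u
\]
is $\calO(\varsigma)$, and $\nu\le\varsigma=\delta^3$. This proves \eqref{F2}.

\subsection{The Case $p\ge3$}

Terms of degree at most $p$ are revealed by a single evaluation, so they cannot
be hidden. We use them only to confine each block near a parabola. Let
$u_i=(t_i,z_i)$ and $b_i=t_i$, and let $X$ act as ${\rm diag}(1,2)$ on each
block. Take
\[
(a_i,\,m,\,\bar p)=
\begin{cases}
(t_i^p,\ p,\ p)&\text{if $p$ is even},\\
(z_i^p,\ 2p,\ p+1)&\text{if $p$ is odd},
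\end{cases}
\]
and $U=\sum K(t,z)$, summed over all blocks including any added ones, where
\[
K(t,z)=W(t)(z-t^2)^2+z^{\bar p},\qquad W(t)=N^{p-3}\big(1+(t/N)^{d_0-4}\big).
\]
Property (C4) is clear. A monomial of degree $j$ in $F$ has coefficient
$\calO(N^{p+1-j})$, and $K$ has no term of degree less than two. The bounds on
$\|F_j\|$ follow as for $p=2$.

Since $d_0-4\ge p-3$, we have $W(t)\ge\max(1,|t|^{p-3})$. If $z\le t^2/2$, then
$K\ge|t|^{p+1}/4$. Otherwise $K\ge(t^2/2)^{\bar p}$. In both cases
$|t|^{p+1}=\calO(1+K)$, and for odd $p$ we also have $z^{p+1}\le K$. Each
monomial of $C$ is multiplied by at most $m+1$ in $(Xu)\tp\nabla C$, so Young's
inequality gives the last part of \eqref{F1}. The middle part holds because
$tW'(t)\ge0$ and
\[
(t\partial_t+2z\partial_z)K=\big(tW'+4W\big)(z-t^2)^2+2\bar p\,z^{\bar p}.
\]

Now write $(t,z,t_+)=(t_i,z_i,t_{i+1})$. The hypothesis of (C3) implies
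\begin{equation}\label{zeq}
\big|2W(t)(z-t^2)+\bar p\,z^{\bar p-1}+\nu z
-\gamma\,(\partial_za_i)(t+\theta t_+)\big|\le\varsigma=\delta^{m+1},
\end{equation}
where $\partial_za_i$ is $0$ for even $p$ and $pz^{p-1}$ for odd $p$.

\emph{Proof of \eqref{F2}.} Let $|t|,|t_+|<\delta$, and suppose that
$|z|\ge2\delta$. The first three terms in \eqref{zeq} then have the sign of $z$,
the first has absolute value at least $2\delta$, and the second dominates the
fourth. This is impossible, so $|z|<2\delta$. Then \eqref{zeq} gives
$z=t^2+\calO(\delta^3)$. Substituting $z=\calO(\delta^2)$ in \eqref{zeq} gives
$z-t^2=\calO(\delta^{m-1})$. The derivative of $F$ along the direction $(1,2t)$
in block $i$ is $\calO(\varsigma)$, and it equals
\[
W'(t)(z-t^2)^2+2\bar p\,t\,z^{\bar p-1}
-\gamma\big(a_i+a_i'(t+\theta t_+)+\theta a_{i-1}\big),
\]
where $a_i'$ is the derivative of $a_i$ in that direction. We have
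$W'(t)=\calO(1)$, $m\ge4$ and $2\bar p\ge m+2$, so the first two terms are
$\calO(\delta^{m+1})$. Moreover $a_i=t^m+\calO(\delta^{m+1})$ and
$a_i'=mt^{m-1}+\calO(\delta^m)$. This proves \eqref{F2}.

\emph{Proof of \eqref{F3}.} Only odd $p$ needs an argument. Let
$|t|\ge\delta>|t_+|$ and assume that $-1\le z\le\delta^2/4$. Then
$2W(t)(z-t^2)\le-(t^2+|z|)$. Since $\gamma p\le\frac12$, the last term in
\eqref{zeq} has absolute value at most $|z|^{p-1}|t|\le\frac12(t^2+|z|)$. The
expression inside the absolute value in \eqref{zeq} is therefore at most
$-\frac12\delta^2+\calO(\delta^3)$, which is impossible for small $\delta$.
Hence $z>\delta^2/4$ or $z<-1$, and \eqref{F3} follows. \hfill$\Box$

{\footnotesize
\begin{thebibliography}{99}
\bibitem{ABSZ25} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing
gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
\bibitem{AH26} A.~A. Ahmadi and G.~Hall. On approximate computation of critical
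points. arXiv:2601.21917, 2026.
\bibitem{ASS19} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of
second-order methods for smooth convex optimization. \emph{Math. Program.},
178:327--360, 2019.
\bibitem{BGMST17} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A.
Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained
nonlinear optimization using high-order regularized models. \emph{Math.
Program.}, 163:359--368, 2017.
\bibitem{CDHS17} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex
until proven guilty'': dimension-free acceleration of gradient descent on
non-convex functions. In \emph{ICML}, 2017.
\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds
for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{CDHS21} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds
for finding stationary points II: first-order methods. \emph{Math. Program.},
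185:315--355, 2021.
\bibitem{CGT22} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. \emph{Evaluation
Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.
\bibitem{DMN24} N.~Doikov, K.~Mishchenko, and Yu.~Nesterov. Super-universal
regularized Newton method. \emph{SIAM J. Optim.}, 34:27--56, 2024.
\bibitem{FMT26} S.~Fang, N.~Marumo, and A.~Takeda. Parameter-free
cubic-regularized Newton method: sharp complexity and generalized smoothness.
arXiv:2607.10741, 2026.
\bibitem{GJT25} S.~Gratton, S.~Jerad, and Ph.~L. Toint. A fast Newton method
under local Lipschitz smoothness. arXiv:2505.04807, 2025.
\bibitem{GJT25b} S.~Gratton, S.~Jerad, and Ph.~L. Toint. Yet another fast
variant of Newton's method for nonconvex optimization. \emph{IMA J. Numer.
Anal.}, 45, 2025.
\bibitem{J26} S.~Jerad. Fast adaptive tensor methods under local smoothness.
arXiv:2606.30225, 2026.
\bibitem{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and
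Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N21} Yu.~Nesterov. Superfast second-order methods for unconstrained
convex optimization. \emph{J. Optim. Theory Appl.}, 191:1--30, 2021.
\bibitem{NP06} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton
method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.
\bibitem{SF26} Optimal oracle complexity of superfast convex methods. Preprint,
arXiv:2612.25554, 2026.
\bibitem{SJD25} A.~Semenov, M.~Jaggi, and N.~Doikov. Gradient-normalized
smoothness for optimization with approximate Hessians. arXiv:2506.13710, 2025.
\bibitem{SER18} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law. In
\emph{STOC}, 2018.
\bibitem{WZZ26} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and
Z.~Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic
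dimension. arXiv:2610.22208, 2026.
\bibitem{XLZDGY24} C.~Xie, C.~Li, C.~Zhang, Q.~Deng, D.~Ge, and Y.~Ye. Trust
region methods for nonconvex stochastic optimization beyond Lipschitz
smoothness. In \emph{AAAI}, 2024.
\bibitem{ZWZ26} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and
Z.~Lin. Matching lower bounds for randomized first-order methods in
Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\bibitem{ZHSJ20} J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient
clipping accelerates training: a theoretical justification for adaptivity. In
\emph{ICLR}, 2020.
\bibitem{Z26} D.~Zhou. Sharp first-order lower bounds for higher-order smooth
nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}}

\end{document}
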